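# Exact Gradients Through Optimal Transport Are Greedy: When Ignoring Constraints Is the Better Backward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that ignoring the constraints in the backward pass of an optimal transport node can be far better than using the exact gradient. Consider an $n\times n$ Sinkhorn layer with randomly initialized scores, trained on a sparse matching loss. We prove that exact gradient descent, at any fixed step size, carries out the randomized greedy matching algorithm. Whenever that algorithm leaves a constant fraction of the rows unmatched, training reaches its output in $O(n)$ steps, up to $o(n)$ mass, and stays there for $\exp(n^{1-\varepsilon})$ steps. This holds with high probability on every graph of bounded degree. On a path, the error rate stalls at Flory's constant $\mathrm e^{-2}$. If a plan of zero loss exists, the gradient that ignores the constraints brings the error rate below any fixed level in $O(n\log n)$ steps from the same initialization.

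## 1. Introduction

This paper compares two ways of back-propagating through entropy regularized optimal transport (Cuturi, 2013), a standard example of an optimization problem embedded in a deep network (Amos & Kolter, 2017; Gould et al., 2021). The exact gradient requires solving a linear system that involves the constraints. Gould et al. (2022) describe a cheap alternative that drops the constraint terms, and Gould et al. (2023) ask why and when it works. For linear constraints they show that it is a descent direction on average, though not in the worst case. Other cheap backward passes have been justified by the same test (Fung et al., 2022). The test treats the exact gradient as the standard to be met, and it concerns a single step, as does recent analysis of gradient propagation in Sinkhorn layers (Forde, 2026).

More is known about whole training runs for the softmax. There, exact gradient descent on a linear loss converges globally (Agarwal et al., 2021), but it can be slow from poor initializations (Mei et al., 2020). It can fail for particular features and initializations (Lin et al., 2025), and it takes exponential time on specially constructed Markov decision processes (Li et al., 2023). These negative results exhibit bad instances or bad starting points. They do not identify what training computes on a general instance from a random start.

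We answer that question for optimal transport with sparse matching losses. The exact gradient computes a greedy matching and then needs a nearly exponential number of steps to improve on it appreciably. The approximate gradient performs mirror descent on a convex function and has no such plateau. In this setting the approximation succeeds because of how it differs from the exact gradient.

## 2. Exact and Approximate Gradients

This section states the results and outlines the mechanism behind them. The proofs are in the appendix.

We regard the $n$ rows and $n$ columns as two disjoint sets of vertices. Given scores $x\in\mathbb R^{n\times n}$, the node returns the plan

$$
P(x)=\operatorname{argmax}\Big\{\langle x,P\rangle-\sum_{ij}P_{ij}\log P_{ij}\ :\ P\ge 0,\ P\mathbf 1=\mathbf 1,\ P^{\mathsf T}\mathbf 1=\mathbf 1\Big\}.
$$

It has the form $P_{ij}=a_ia_j\exp(x_{ij})$, with one positive scaling for each vertex. The loss is the expected cost $\mathcal L(P)=\langle C,P\rangle$. If $C$ is the indicator of the unacceptable pairs, then $\mathcal L/n$ is the error rate. The general formula for declarative nodes specializes as follows.

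**Proposition 2.1** (Gould et al., 2021; 2022). *Let $A$ be the constraint matrix with one redundant row removed, and let $H^{-1}=\operatorname{diag}(P)$. The gradient of $\mathcal L(P(x))$ is*

$$
g=\big(H^{-1}-H^{-1}A^{\mathsf T}(AH^{-1}A^{\mathsf T})^{-1}AH^{-1}\big)C .
$$

*Equivalently, $g_{ij}=P_{ij}(C_{ij}-\lambda_i-\lambda_j)$, where $\lambda$ minimizes $\sum_{ij}P_{ij}(C_{ij}-\lambda_i-\lambda_j)^2$.*

Ignoring the constraints gives $\widehat g_{ij}=P_{ij}C_{ij}$. We compare the iterations

$$
x(t+1)=x(t)-\eta\,g(t)\qquad\text{and}\qquad x(t+1)=x(t)-\eta\,\widehat g(t),
$$

and write $P(t)=P(x(t))$. Every score is a free parameter. Training a final linear layer on one fixed input gives the same iterations with a rescaled step size. A fixed temperature only rescales $\eta$ and $x(0)$.

### 2.1. The Approximate Gradient

The approximate gradient is the gradient, with respect to $P$, of

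$$
\widetilde{\mathcal L}(P)=\tfrac12\sum_{ij}C_{ij}P_{ij}^2 .
$$

The second iteration is therefore entropic mirror descent on $\widetilde{\mathcal L}$. Ajanthan et al. (2021) interpret straight-through estimators in a similar way. After this observation, the standard analysis (Bauschke et al., 2017; Lu et al., 2018) gives a rate.

**Proposition 2.2.** *Let $0\le C_{ij}\le c_{\max}$, $0<\eta\le 1/c_{\max}$ and $|x_{ij}(0)|\le K$. Under the approximate gradient, for every doubly stochastic $Q$ and every $t\ge1$,*

$$
\widetilde{\mathcal L}(P(t))-\widetilde{\mathcal L}(Q)\le\frac{n(\log n+4K)}{\eta t}.
$$

*In particular, if some plan has zero loss, then*

$$
\frac{\mathcal L(P(t))}{n}\le\sqrt{\frac{2c_{\max}\,n(\log n+4K)}{\eta t}} .
$$

### 2.2. The Exact Gradient

Call the loss **$K$-sparse** if

$$
C_{ij}=\alpha_i+\alpha_j-\rho_{ij},\qquad \rho_{ij}\in\{0,1,\dots,K\},
$$

where the $\alpha$'s are real and the bipartite graph with edge set $E=\{ij:\rho_{ij}>0\}$ has maximum degree at most $K$. Minimizing the loss means maximizing the reward $\langle\rho,P\rangle$. This covers the 0/1 loss of any matching problem in which each row and column has at most $K$ acceptable partners.

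The **greedy matching** $M$ is obtained by scanning $E$ in decreasing order of $\rho_e\exp(x_e(0))$ and keeping each edge whose endpoints are both still free. For 0/1 rewards and i.i.d. scores, the order is uniformly random.

**Theorem 2.3.** *Fix $K\ge1$, $\eta>0$, $\theta\in(0,1]$, $\varepsilon\in(0,\frac12]$, and a distribution $\nu$ on $[-K,K]$ with bounded density. Put $T_n=\exp(n^{1-\varepsilon})$. There is a constant $c_0$ with the following property.*

*Take any $K$-sparse loss, draw the entries of $x(0)$ independently from $\nu$, and run exact gradient descent. With probability tending to one as $n\to\infty$, uniformly over such losses, if $M$ leaves at least $\theta n$ rows unmatched then*

$$
\text{(i)}\quad \sum_{e\in E\setminus M}P_e(t)\le n^{1-\varepsilon/40}\qquad\text{for all }0\le t\le T_n,
$$

$$
\text{(ii)}\quad \sum_{e\in M}\big(1-P_e(t)\big)\le n^{1-\varepsilon/40}\qquad\text{for all }c_0n\le t\le T_n .
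$$

By (i), the reward never exceeds the greedy reward by more than $o(n)$ before time $T_n$. By (ii), it is within $o(n)$ of the greedy reward from time $c_0n$ until $T_n$. Combining this with Proposition 2.2 separates the two backward passes.

**Corollary 2.4.** *Consider a sequence of bipartite graphs of degree at most $K$, each having a perfect matching. Let $C$ be zero on edges and one elsewhere. Suppose that the fraction of rows left unmatched by random-order greedy converges in probability to $\theta_*>0$. Fix $\eta\le1$ and $0<\delta<\theta_*$, and initialize as in Theorem 2.3.*

1. *Under the exact gradient, with probability tending to one, $\mathcal L(P(t))>\delta n$ for every $t\le T_n$. Moreover, $\mathcal L(P(t))/n\to\theta_*$ in probability, uniformly over $c_0n\le t\le T_n$.*
2. *Under the approximate gradient, $\mathcal L(P(t))\le\delta n$ for every $t\ge 2n(\log n+4K)/(\eta\delta^2)$.*

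### 2.3. Why the Exact Gradient Is Greedy

The following outline is made precise in the appendix. While both endpoints of an edge are free, $h_e=\exp(-x_e)$ falls at a rate proportional to $\rho_e/n$. The edges therefore run down clocks that expire in the greedy order. When a clock expires, its edge takes almost all the mass of its row and column. The remaining mass decays like $1/t$ and is spread over order $n$ entries. A neighboring clock then advances by only about $(\log t)/n$, even if its edge belongs to the optimal matching.

Greedy behavior of gradient descent is also known in matrix factorization (Li et al., 2021), and the variable $\exp(-x)$ has been used to study softmax dynamics (Barzdukas et al., 2026).

The main difficulty is the long horizon. Among order $n$ edges there will be near ties, around which the plan may keep rearranging. These regions interact with every other entry through the constraints, so we must bound their total influence without knowing what they do. We use the integrality of the rewards to map the multipliers to the unit circle, where they satisfy a Poisson equation with a quadratic source. This bounds the absolute gradient in each row by a quantity that telescopes over time. As a result, the total distance traveled by each row of scores grows only logarithmically in $t$.

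## 3. Examples

### 3.1. Matching with a Tolerance

Let $C_{ij}=0$ if $j\in\{i,i+1\}$ and $C_{ij}=1$ otherwise. The graph is a path on $2n$ vertices, and the identity is the only plan of zero loss. Random-order greedy on a long path leaves a fraction of the vertices uncovered that converges in probability to $\mathrm e^{-2}$ (Flory, 1939; Page, 1959).

Exact gradient descent therefore stalls at an error rate of $\mathrm e^{-2}\approx13.5\%$. This value does not depend on the step size, the temperature or $\nu$. The approximate gradient reaches any fixed positive error rate in $O(n\log n)$ steps.

### 3.2. Regular Graphs

A $k$-regular bipartite graph has a perfect matching. If $k\ge3$ and the girth tends to infinity, the fraction left unmatched by random-order greedy converges in probability to $(k-1)^{-k/(k-2)}$ (Gamarnik & Goldberg, 2010). With three acceptable partners per item, the exact gradient stalls at error rate $1/8$.

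### 3.3. Decoy Matches

The exact gradient can miss almost every correct match. Take rows $p_l,q_l$ and columns $p'_l,q'_l$ for $l\le n/2$. Give reward 2 to the correct pairs $p_lp'_l$ and $q_lq'_l$, and reward 3 to the decoy $q_lp'_l$. Let $\alpha$ equal $1,2,1,0$ on vertices of type $p,q,p',q'$, respectively. All costs then lie in $\{0,1,2,3\}$, and the correct matching is the only plan of zero loss.

Suppose $\nu$ is supported in $[-\frac15,\frac15]$. Since $3\mathrm e^{-1/5}>2\mathrm e^{1/5}$, greedy takes every decoy and leaves half the rows unmatched. With high probability, the exact gradient places only $o(n)$ mass on correct pairs at every time up to $T_n$.

In any plan, the mass outside $E$ is at most $\mathcal L$. The mass on the decoy $q_lp'_l$ is at most the mass that row $p_l$ sends outside $E$. Hence the mass on incorrect pairs is at most $2\mathcal L$. With $\eta\le\frac13$, the approximate gradient therefore places 99% of the mass correctly after $O(n\log n)$ steps.

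## 4. Discussion

For sparse matching losses, exact gradient descent through optimal transport performs no better than greedy matching over any polynomial number of steps, whenever greedy leaves a constant fraction unmatched. Ignoring the constraints removes this plateau. Agreement with the exact gradient is thus not enough to judge a backward pass.

The approximation has its own weakness. It minimizes $\widetilde{\mathcal L}$, whose minimizers can differ from those of $\mathcal L$ when zero loss is unattainable. For $C=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ it converges to a plan with diagonal entries $2/3$, whereas the identity is optimal.

Our results concern free scores, linear losses and plain gradient descent. They do not cover parameters shared across examples, dense rewards or adaptive optimizers, and they give no upper bound on the length of the plateau.

## A. Proofs and Derivations

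### A.1. Proof of Proposition 2.2

Summing $P_{ij}P_{lm}=P_{im}P_{lj}\exp(x_{ij}+x_{lm}-x_{im}-x_{lj})$ over $l$ and $m$ gives

$$
\mathrm e^{-4K}\le nP_{ij}(0)\le \mathrm e^{4K}.\tag{1}
$$

Hence $\mathrm{KL}(Q\|P(0))\le n(\log n+4K)$, where $\mathrm{KL}(Q\|P)=\sum Q_{ij}\log(Q_{ij}/P_{ij})$.

Let $P,P^+$ be consecutive plans. Up to row and column constants, $\eta\widehat g=\log(P/P^+)$. Therefore

$$
\eta\langle\widehat g,P^+-Q\rangle=\mathrm{KL}(Q\|P)-\mathrm{KL}(Q\|P^+)-\mathrm{KL}(P^+\|P).
$$

All entries are at most one, so $\mathrm{KL}(P^+\|P)\ge\frac12\|P^+-P\|_F^2$. Since $\widetilde{\mathcal L}$ is convex and $c_{\max}$-smooth,

$$
\widetilde{\mathcal L}(P^+)\le\widetilde{\mathcal L}(Q)+\langle\widehat g,P^+-Q\rangle+c_{\max}\mathrm{KL}(P^+\|P).
$$

It follows that

$$
\eta\big(\widetilde{\mathcal L}(P^+)-\widetilde{\mathcal L}(Q)\big)\le \mathrm{KL}(Q\|P)-\mathrm{KL}(Q\|P^+).
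$$

Taking $Q=P$ shows that $\widetilde{\mathcal L}$ never increases, and telescoping gives the first claim. A plan of zero loss also has $\widetilde{\mathcal L}=0$. The second claim then follows from the Cauchy–Schwarz bound $\mathcal L^2\le 2c_{\max}n^2\widetilde{\mathcal L}$. ∎

### A.2. Setup for Theorem 2.3

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $K,\eta,\theta,\varepsilon,\nu$, and $n$ is large. The symbol $ij$ denotes the entry joining two vertices on opposite sides, in either order. Only members of $E$ are called edges, and adjacency and distance refer to $E$.

**The update.** By Proposition 2.1, $x(t+1)=x(t)+\eta J(t)$, where

$$
J_{ij}=P_{ij}r_{ij},\qquad r_{ij}=\rho_{ij}-\phi_i-\phi_j,
$$

and $\phi$ minimizes $W=\sum_{ij}P_{ij}r_{ij}^2$. The normal equations, and comparison with $\phi=0$, give

$$
\sum_jJ_{ij}=0\quad\text{for every vertex } i,\qquad W=\langle\rho,J\rangle\le K^2n.\tag{2}
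$$

Define

$$
u_i=\sum_{j:\,ij\notin E}P_{ij},\qquad U=\sum_{\text{rows }i}u_i=\sum_{\text{columns }j}u_j,\qquad \Gamma_i=\sum_j|J_{ij}|.
$$

We may add a constant to $\phi$ on the rows and subtract it on the columns. Choose it so that $\sum_{\text{columns}}u_j\phi_j=0$, and put $\omega=\frac1n\sum_iu_i|\phi_i|$, the sum running over all vertices. Similarly, normalize the scalings so that $\sum_{\text{rows}}a_i=\sum_{\text{columns}}a_j=:\sigma$.

Let

$$
\gamma=n^{-\varepsilon/30},\qquad h_e=\exp(-x_e),\qquad d_e=h_e(0)/\rho_e .
$$

We call $d_e$ the *deadline* of $e$. Greedy scans the edges by increasing deadline, and the deadlines are almost surely distinct. An edge is *heavy* at time $t$ if $h_e(t)<\gamma^2$.

**The initialization.** A *descending chain* is a sequence of edges with decreasing deadlines in which consecutive edges share a vertex. A vertex is *tied* if two of its edges have deadlines less than $\gamma$ apart. Let $\ell=\lceil3\log n/\log\log n\rceil$, and call two vertices *linked* if their distance is at most $2\ell+3$. Each vertex is linked to at most $n^{o(1)}$ others. Finally, let $\mu=\mathbb E\exp(x_{ij}(0))$ and $Y_{ij}=\exp(x_{ij}(0))-\mu$.

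**Lemma A.1.** *With probability tending to one:*

- *(a) the operator norm of $Y$ is $O(\sqrt n)$;*
- *(b) every descending chain has fewer than $\ell$ edges;*
- *(c) at most $\gamma n\log n$ vertices are tied;*
- *(d) no set of $k_0=\lceil120/\varepsilon\rceil$ tied vertices is connected under linking.*

*Proof.* Part (a) is the standard bound for a matrix with independent, bounded, centered entries (Vershynin, 2018, Theorem 4.4.5).

Part (b) is the usual locality argument for greedy algorithms (Nguyen & Onak, 2008). The deadlines are independent and bounded, with bounded densities. A given sequence of $\ell$ distinct edges is therefore descending with probability at most $O(1)^\ell/\ell!=n^{-3+o(1)}$. There are at most $n^{1+o(1)}$ candidate sequences.

Each vertex is tied with probability $O(\gamma)$, so (c) follows from Markov's inequality.

There are at most $n^{1+o(1)}$ sets of size $k_0$ connected under linking. In each, at least half of the vertices lie on one side. Those vertices share no edges, so they are tied independently. Thus (d) fails with probability at most $n^{1+o(1)}\gamma^{k_0/2}=o(1)$. ∎

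From now on we assume (a)–(d) and that $M$ leaves at least $\theta n$ rows unmatched. The rest of the argument is deterministic.

**The induction.** Call a time $t$ *regular* if the following hold.

- **(R1)** $|x_{ij}(t)-x_{ij}(0)|\le\gamma^2$ for every $ij\notin E$.
- **(R2)** $U(t)\ge\theta n/2$.
- **(R3)** The edges that are heavy at some time up to $t$ form a graph whose components have at most $\gamma^{-5}$ vertices.

Time 0 is regular by (1). Fix an integer $1\le T\le T_n+1$ and suppose that all times before $T$ are regular. We will show that $T$ is regular.

Let $\mathcal H$ be the set of edges that are heavy at some time before $T$. A *cluster* is the vertex set of a component of $\mathcal H$, with isolated vertices included. Every cluster has at most $\gamma^{-5}$ vertices.

### A.3. A Logarithmic Bound on the Path Length

The first two lemmas hold at each time before $T$.

**Lemma A.2.** *We have $\sigma^2\asymp n$ and $a_i\asymp u_i/\sqrt n$. Consequently*

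$$
P_{ij}\asymp \frac{u_iu_j}{n}\ \text{ for } ij\notin E,\qquad P_{ij}\lesssim\frac{u_iu_j}{\gamma^2n}\ \text{ unless } ij \text{ is a heavy edge}.\tag{3}
$$

*Moreover,*

$$
\sum_iu_i\phi_i^2\lesssim W,\qquad \omega\lesssim\frac1n\sum_i\Gamma_i,\qquad \omega\lesssim1,\qquad u_i|\phi_i|\lesssim\Gamma_i+\omega.\tag{4}
$$

*Proof.* Fix a vertex $j$, and let $I$ consist of the vertices on the other side that are not adjacent to $j$. Scores outside $E$ are bounded by (R1), so

$$
a_j\sum_{i\in I}a_i\lesssim1,\qquad U-K\le\sum_{i\in I}u_i\lesssim\sigma\sum_{i\in I}a_i .
$$

With (R2), these give $a_j\lesssim\sigma/n$. Omitting at most $K$ terms from $\sigma$ thus changes it by a factor $1-O(1/n)$, and so $u_i\asymp a_i\sigma$. Summing over rows gives $\sigma^2\asymp U\asymp n$, and (3) follows.

For $p\in\{1,2\}$, put $\Sigma=U^{-1}\sum_{ij}u_iu_j|\phi_i+\phi_j|^p$. Jensen's inequality and the normalization of $\phi$ give $\sum_{\text{rows}}u_i|\phi_i|^p\le\Sigma$. The triangle inequality then gives $\sum_{\text{columns}}u_j|\phi_j|^p\le4\Sigma$.

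By (3), the entries outside $E$ contribute $O(\sum P_{ij}|r_{ij}|^p)$ to $\Sigma$. The edges contribute $O(n^{-1}\sum u_i|\phi_i|^p)$, which can be absorbed on the left. Therefore

$$
\sum_i u_i|\phi_i|^p\lesssim\sum_{ij} P_{ij}|r_{ij}|^p .
$$

This proves the first two bounds in (4). The third follows from the first by Cauchy–Schwarz and (2). The last follows from (3) and the identity $u_i\phi_i=-\sum_{j:\,ij\notin E}(J_{ij}+P_{ij}\phi_j)$. ∎

For a cluster $S$, let $W_S$ be the sum of $P_{ij}r_{ij}^2$ over all entries with an endpoint in $S$. The next lemma is where integrality is needed. It bounds $\Gamma_i$, which is linear in $r$, by quantities that are quadratic in $r$.

**Lemma A.3.** *For every cluster $S$ and every $i\in S$,*

$$
\Gamma_i\lesssim W_S+\gamma^{-7}\,W/n,\tag{5}
$$

$$
W_S\le2\sum_{e\in E,\ e\text{ meets }S}\rho_eJ_e+O(\gamma^{-7}\,W/n).\tag{6}
$$

*Proof.* Put $z_i=\exp(2\pi\mathrm i\phi_i)$ on rows and $z_j=\exp(-2\pi\mathrm i\phi_j)$ on columns. Since $\rho$ is integral, $z_j/z_i=\exp(2\pi\mathrm i r_{ij})$ for each row $i$ and column $j$. Let $w$ be the real or imaginary part of $z$, and define

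$$
f_i=\sum_jP_{ij}(w_i-w_j).
$$

Expand the exponential using $|\mathrm e^{\mathrm i\vartheta}-1-\mathrm i\vartheta|\le\vartheta^2/2$. The linear term vanishes by (2). Hence, at every vertex,

$$
|f_i|\le2\pi^2\sum_jP_{ij}r_{ij}^2 .\tag{7}
$$

*A global bound.* Subtract a constant from $w$ so that 0 is a $u$-weighted median of $w$ on the columns. This does not change $f$. Summing $f$ over $\{w>0\}$ gives

$$
\sum_{i:\,w_i>0}\ \sum_{j:\,w_j\le0}P_{ij}(w_i-w_j)\le\|f\|_1\lesssim W.
$$

For each row, the non-adjacent columns with $w_j\le0$ have total $u$-weight at least $U/2-K$. By (3), $\sum_{\text{rows}}u_i\max(w_i,0)\lesssim W$. Applying the same argument to $-w$ gives $\sum_{\text{rows}}u_i|w_i|\lesssim W$.

A weighted median $\bar w$ on the rows therefore satisfies $|\bar w|\lesssim W/n$. Exchanging the two sides gives $\sum_{\text{columns}}u_j|w_j-\bar w|\lesssim W$. Thus $\sum_iu_i|w_i|\lesssim W$ over all vertices, and (3) yields

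$$
\sum_{j:\,ij\notin\mathcal H}P_{ij}|w_j|\lesssim\gamma^{-2}\,W/n\qquad\text{for every }i.\tag{8}
$$

*A local bound.* Let $m_i=\sum_{j:\,ij\notin\mathcal H}P_{ij}$. For $i\in S$,

$$
m_iw_i+\sum_{j:\,ij\in\mathcal H}P_{ij}(w_i-w_j)=f_i+\sum_{j:\,ij\notin\mathcal H}P_{ij}w_j .
$$

By (7) and (8), the absolute values of the right-hand sides sum over $S$ to a number $B\lesssim W_S+\gamma^{-7}W/n$.

Sum these equations over $\{i\in S:w_i\ge\tau\}$ for $\tau>0$, or over $\{i\in S:w_i\le\tau\}$ for $\tau<0$. The internal edges cancel, and all remaining terms on the left have the same sign. Each nonzero term $m_iw_i$ survives in one such sum, as does each edge of $\mathcal H$ in $S$ with $w_i\neq w_j$. Consequently $m_i|w_i|\le B$, and $P_{ij}|w_i-w_j|\le B$ for each of the at most $K$ edges $ij\in\mathcal H$ at $i$.

Using (8) once more, and combining real and imaginary parts, we get

$$
\sum_jP_{ij}|z_i-z_j|\lesssim W_S+\gamma^{-7}W/n .
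$$

Every real $r$ satisfies $|r|\le\frac14|\mathrm e^{2\pi\mathrm ir}-1|+2r^2$, as one sees by treating $|r|\le\frac12$ and $|r|>\frac12$ separately. This proves (5).

For (6), write $W_S=\sum J_{ij}(\rho_{ij}-\phi_i-\phi_j)$, summed over the entries meeting $S$. The multipliers of vertices in $S$ cancel by (2), which leaves

$$
W_S=\sum_{e\text{ meets }S}\rho_eJ_e-\sum_{i\in S,\ j\notin S}J_{ij}\phi_j .
$$

The last sum has absolute value at most $\frac12W_S+\frac12\sum_{i\in S,\,j\notin S}P_{ij}\phi_j^2$. No entry leaving $S$ belongs to $\mathcal H$, so (3) and (4) bound the second term by $O(\gamma^{-7}W/n)$. ∎

Put $\Lambda_t=\gamma^{-19}\log(nt)$. Since $\log(nT)\lesssim n^{1-\varepsilon}=n\gamma^{30}$,

$$
\Lambda_T/n\lesssim\gamma^{11}.\tag{9}
$$

**Lemma A.4.** *For $1\le t\le T$ and every vertex $i$,*

$$
\sum_{s<t}\big(\Gamma_i+\omega+u_i|\phi_i|\big)(s)\lesssim\Lambda_t .
$$

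*Proof.* Let $X=\max\{1,\max_{e\in E}x_e(t)\}$. For each edge, $\eta\sum_{s<t}J_e=x_e(t)-x_e(0)\le X+K$. Summing (2), (6) and (5) over time, in that order, gives

$$
\sum_{s<t}W\lesssim nX,\qquad\sum_{s<t}W_S\lesssim\gamma^{-7}X,\qquad\sum_{s<t}\Gamma_i\lesssim\gamma^{-7}X.\tag{10}
$$

In view of (4), it suffices to prove that $X\lesssim\gamma^{-12}\log(nt)$.

If $e\in E\setminus\mathcal H$, then at time $t-1$ we have $x_e\le2\log(1/\gamma)$ and $|J_e|\le\sqrt{P_eW}\lesssim\gamma^{-1}$. So $x_e(t)\lesssim\gamma^{-1}$.

Now let $\mathcal H_S$ be the edges of $\mathcal H$ in a cluster $S$. Using $x_{ij}=\log P_{ij}-\log a_i-\log a_j$ and (2),

$$
\sum_{e\in\mathcal H_S}x_eJ_e=\sum_{e\in\mathcal H_S}J_e\log P_e+\sum_{i\in S}\log a_i\sum_{j:\,ij\notin\mathcal H}J_{ij}.
$$

For $ij\notin\mathcal H$ we have $P_{ij}\le a_i\le1$, because $a_j\exp(x_{ij})\lesssim n^{-1/2}\gamma^{-2}$. The right-hand side is therefore at most $2\sum|J_{ij}||\log P_{ij}|$, summed over the entries meeting $S$.

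If $P_{ij}\ge(nt)^{-6}$, then $|\log P_{ij}|\le6\log(nt)$. Otherwise,

$$
2|J_{ij}||\log P_{ij}|\le P_{ij}r_{ij}^2+P_{ij}\log^2P_{ij}\le P_{ij}r_{ij}^2+O((nt)^{-3}).
$$

Also $\sum_{\mathcal H_S}J_e^2\le W_S$. Hence one step increases $\sum_{\mathcal H_S}x_e^2$ by at most

$$
O\Big(\log(nt)\sum_{i\in S}\Gamma_i+W_S+\frac1t\Big).
$$

The initial value is $O(\gamma^{-5})$, so (10) gives $\sum_{\mathcal H_S}x_e(t)^2\lesssim\gamma^{-12}X\log(nt)$. If $X$ is attained on $\mathcal H_S$, the left-hand side is at least $X^2$. In every case, $X\lesssim\gamma^{-12}\log(nt)$. ∎

For $ij\notin E$, (3) gives $|J_{ij}|\lesssim(u_i|\phi_i|+u_j|\phi_j|)/n$. By Lemma A.4 and (9), this entry moves by $O(\gamma^{11})$ up to time $T$. Thus **(R1) holds at time $T$**.

### A.4. Greedy Edges Block Their Neighbors

We first show that almost all clocks run at a common speed. Put $\xi_i=(\mu\sigma)^{-1}\sum_jY_{ij}a_j$. At each time before $T$, Lemma A.1(a) and $a_j\lesssim\sigma/n$ give $\sum_i\xi_i^2\lesssim1$. By (R1),

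$$
u_i/a_i=\mu\sigma\big(1+\xi_i+O(\gamma^2)\big).
$$

With $\kappa=(\mu\sigma)^{-2}\asymp1/n$, it follows that

$$
a_ia_j=\kappa\,u_iu_j+O\Big(\frac{|\xi_i|+|\xi_j|+\gamma^2}{n}\Big).\tag{11}
$$

By Lemma A.2 we can fix an integer constant $c_1\geq 1$ such that

$$
\eta\,a_ia_j\ge\frac{\mathrm e^K+1}{c_1n}\qquad\text{whenever }u_i,u_j\ge\tfrac14 .
$$

Call a vertex $i$ *exceptional* if $\sum_{s<\min(T,\,c_1n)}|\xi_i(s)|>\gamma^2n$. By Cauchy–Schwarz, such a vertex has $\sum_s\xi_i^2\gtrsim\gamma^4n$ over these times. There are therefore $O(\gamma^{-4})$ exceptional vertices.

Call a vertex *faulty* if it is tied or exceptional. Call an edge $e$ *clean* if no edge on any descending chain starting at $e$, including $e$ itself, has an endpoint that is faulty or adjacent to a faulty vertex. If an edge meets a clean edge and has the smaller deadline, then it is clean too. By Lemma A.1(b), both endpoints of an unclean edge lie within distance $\ell+1$ of a faulty vertex. Lemma A.1(c) then gives

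$$
\#\{\text{unclean edges}\}\le\gamma\,n^{1+o(1)}.\tag{12}
$$

Let $M_0$ be the set of clean edges of $M$. Let $F$ be the set of edges outside $M$ that meet an edge of $M_0$.

A clean edge outside $M$ was rejected by greedy because of an earlier edge of $M$, which is also clean. So every clean edge outside $M$ belongs to $F$. Furthermore,

$$
\text{every }e'\in F\text{ meets some }e\in M_0\text{ with }d_e\le d_{e'}-\gamma.\tag{13}
$$

To see this, take an edge of $M_0$ that meets $e'$. If its deadline is smaller than $d_{e'}$, use it. Otherwise $e'$ is clean, and we use the edge that caused its rejection. In both cases the shared vertex is not tied, which gives the gap $\gamma$.

**Lemma A.5.** *No edge of $F$ is heavy at any time up to and including $T$.*

*Proof.* Let $T'$ be the first time at which an edge of $F$ is heavy, or $T$ if that is earlier. Then $T'\geq 1$, and it suffices to show that no edge of $F$ is heavy at $T'$. The pointwise estimates below hold at times before $T'$.

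*Step 1: the gradient on a greedy edge.* Let $e=ij\in M_0$ and $v_e=1-P_e$. All other edges at $i$ and $j$ lie in $F$ and are not heavy. By (3),

$$
u_i,\ u_j=v_e\big(1-O(\gamma^{-2}/n)\big).\tag{14}
$$

Equation (2) at $i$ reads

$$
v_e\phi_i=J_e+\sum_{m\ne j}P_{im}(\rho_{im}-\phi_m).
$$

The entries outside $E$ contribute $O(v_e\omega)$ to the sum. Each edge $im$ contributes $O(v_e\gamma^{-2}(1+u_m|\phi_m|)/n)$, which is $O(v_e\gamma^9)$ by Lemma A.4 and (9). The same holds at $j$. Substituting into $J_e=P_e(\rho_e-\phi_i-\phi_j)$ gives

$$
J_e=\frac{P_ev_e}{1+P_e}\big(\rho_e+O(\omega+\gamma^9)\big).\tag{15}
$$

Since $\rho_e\geq1$ and $\omega\lesssim1$, we obtain $|J_e|\lesssim1$ and $P_ev_e\lesssim|J_e|+\omega$. By Lemma A.4,

$$
\sum_{s<t}P_ev_e\lesssim\Lambda_t\qquad(1\le t\le T').\tag{16}
$$

*Step 2: the clock equation.* Let $e=ij$ be any edge of $M_0\cup F$. Then $|J_e|\lesssim1$. For $M_0$ this was shown in Step 1. For $F$ it follows from $|J_e|\lesssim\gamma^{-2}(1+u_i|\phi_i|+u_j|\phi_j|)/n\lesssim\gamma^9$. Consequently

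$$
h_e(s+1)-h_e(s)=-\eta h_eJ_e\big(1+O(|J_e|)\big).
$$

Moreover,

$$
h_eJ_e=a_ia_jr_e=\rho_ea_ia_j+O\big((u_i|\phi_i|+u_j|\phi_j|)/n\big).
$$

Since $a_ia_j\lesssim1/n$, Lemma A.4 bounds the accumulated errors. For $0\le t'<t\le T'$,

$$
h_e(t)=h_e(t')-\eta\rho_e\sum_{t'\le s<t}a_ia_j+O(\Lambda_t/n).\tag{17}
$$

*Step 3: a greedy edge saturates.* Let $e=ij\in M_0$. Let $t_e$ be the first time before $T'$ at which $P_e\ge\frac12$, or $T'$ if there is none. Before $t_e$ we have $u_i,u_j\ge\frac14$ by (14). Since $h_e>0$, equation (17) and the choice of $c_1$ give

$$
t_e\le c_1n,\qquad\eta\sum_{s<t_e}a_ia_j\le d_e+O(\gamma^{11}).\tag{18}
$$

If $t_e<T'$, then $h_e(t_e)=a_ia_j/P_e\lesssim1/n$. Apply (17) from time $t_e$, using $a_ia_j\asymp v_e^2/n$, to get $\sum_{t_e\le s<t}v_e^2\lesssim\Lambda_t$. Since $v_e=v_e^2+P_ev_e$, this and (16) imply

$$
\sum_{t_e\le s<t}v_e\lesssim\Lambda_t\qquad(t_e<t\le T').\tag{19}
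$$

*Step 4: its neighbors stop early.* Let $e'\in F$ and choose $e$ as in (13). Write $e=ij$ and $e'=im$. None of $i,j,m$ is exceptional. By (14),

$$
u_iu_m\le u_i\le u_iu_j+O(P_ev_e+\gamma^2).
$$

Combining this with (11) gives

$$
a_ia_m\le a_ia_j+O\Big(\frac{P_ev_e+|\xi_i|+|\xi_j|+|\xi_m|+\gamma^2}{n}\Big).
$$

Use this bound before $t_e$, and use $a_ia_m\lesssim v_e/n$ from $t_e$ onward. By (9), (16), (18) and (19),

$$
\eta\sum_{s<T'}a_ia_m\le d_e+O(\gamma^2).
$$

Now (17) for $e'$, together with (13), yields

$$
h_{e'}(T')\ge\rho_{e'}\big(d_{e'}-d_e-O(\gamma^2)\big)\ge\gamma/2>\gamma^2 .
$$

So $e'$ is not heavy at $T'$. ∎

In particular $T'=T$, so (14)–(19) hold with $T$ in place of $T'$.

### A.5. Proof of Theorem 2.3

**(R3) holds at time $T$.** Consider a component with at least two edges in the graph of edges that are heavy at some time up to $T$. By Lemma A.5 it contains no edge of $F$. It therefore contains no edge of $M_0$ either, so all its edges are unclean.

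For each of its vertices, choose a faulty vertex within distance $\ell+1$. The chosen vertices form a set connected under linking. Deleting the $O(\gamma^{-4})$ exceptional vertices splits this set into at most $\gamma^{-4}n^{o(1)}$ connected sets of tied vertices. Each has fewer than $k_0$ elements by Lemma A.1(d). Every faulty vertex is chosen at most $n^{o(1)}$ times, so the component has at most $\gamma^{-4}n^{o(1)}\le\gamma^{-5}$ vertices.

**(R2) holds at time $T$.** Let $Z$ be the set of rows that are unmatched in $M$ and meet no unclean edge. By (12), $|Z|\ge\theta n-o(n)$. All edges at these rows lie in $F$, so none is heavy at time $T$.

Let $Z'$ consist of the rows in $Z$ with $u_i(T)<\frac34$. If $Z'$ is nonempty, take $i\in Z'$ with the smallest scaling $a_i$ at time $T$. Some edge $ij$ has $P_{ij}\ge1/(4K)$. For every $l\in Z'$ not adjacent to $j$, (R1) at time $T$ gives

$$
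P_{lj}\gtrsim a_ia_j=h_{ij}P_{ij}\gtrsim\gamma^2 .
$$

Column $j$ sums to one, so $|Z'|\lesssim\gamma^{-2}$. Hence $U(T)\ge\frac34(|Z|-|Z'|)\ge\theta n/2$.

This completes the induction. We may now use all the preceding estimates with $T=\lfloor T_n\rfloor+1$.

**Part (i).** By (12), the unclean edges carry total mass at most $n^{1-\varepsilon/30+o(1)}$. The clean edges outside $M$ are never heavy, so by (3) they carry total mass $O(\gamma^{-2})$. For large $n$, the sum is at most $n^{1-\varepsilon/40}$.

**Part (ii).** Let $e\in M_0$ and $y_e=(nh_e)^{-1/2}$. Lemma A.2 and (14) give $P_e\asymp y_e^2v_e^2$, and in particular $y_ev_e\lesssim1$. By (15), $J_e\ge-O(v_e\omega)$. Therefore

$$
y_e(s+1)=y_e(s)\exp(\eta J_e/2)\ge y_e(s)-O(\omega(s)).\tag{20}
$$

Set $c_0=2c_1$ and let $c_0n\le t\le T_n$. Since $\varepsilon\le\frac12$ and $t\ge n$, we have $\Lambda_t^2=o(t)$ uniformly in $t$.

By (18), the interval $[t_e,t)$ contains at least $t/2$ steps. By (19), some time $s$ in it has $v_e(s)\lesssim\Lambda_t/t$. At that time $P_e\ge\frac12$, so $y_e(s)\gtrsim t/\Lambda_t$. Summing (20) and using Lemma A.4,

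$$
y_e(t)\ge y_e(s)-O(\Lambda_t)\gtrsim t/\Lambda_t .
$$

Hence $v_e(t)\lesssim\Lambda_t/t\le n^{-1/2}$. The clean edges of $M$ thus contribute $O(\sqrt n)$ to the sum in (ii). The unclean ones contribute at most $n^{1-\varepsilon/30+o(1)}$ by (12). For large $n$, the total is at most $n^{1-\varepsilon/40}$. ∎
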